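# Comparison by Binary Search: A Short Proof of Function Secret Sharing with Compact Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of AriaNN (Ryffel, Tholoniat, Pointcheval and Bach) is that a pseudorandom generator yields a 2-party function secret sharing scheme for the comparison $x\le\alpha$ over $\mathbb Z_{2^n}$. The scheme is perfectly correct and has pseudorandom keys of $n(\lambda+2n+4)+\lambda+2n$ bits.

We give a short, self-contained proof of this theorem. The evaluators run a binary search for $x$ while holding shares of the comparison function at both ends of the current interval. The difference of these two shares does the work of the usual control bits. As a result, control-bit corrections, share conversions and the special last level all disappear. Correctness is one invariant, security is the observation that one map is a permutation, and the keys shrink to $(n+1)(\lambda+n)$ bits.

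The security argument also covers AriaNN's own compressed keys. We show that their compression is necessary, since the uncompressed keys are not pseudorandom.

## 1 Introduction

Function secret sharing (FSS) [4, 5] has become a standard way to evaluate non-linear functions on secret shared data. Many of its uses in private machine learning rest on one primitive, the comparison of a public input with a hidden threshold.

However, compact schemes for this primitive are tedious to verify. They maintain XOR-shared control bits, which mark a secret path in a tree, and separate additive shares, which carry the output. A proof has to follow both, together with the conversion from one to the other.

**Use case.** Two parties hold shares of a value $y$ and want shares of its sign, for example to compute a ReLU. A dealer gives them shares of a random mask $\alpha$ and keys for $x\mapsto\mathbb 1[x\le\alpha]$. They open $x=y+\alpha$ and evaluate their keys locally [6, 11]. Every comparison consumes a fresh pair of keys, so the key size is an essential part of the theorem.

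**Contributions.** We observe that the comparison function can serve as its own control bit.

- We reprove the main theorem of AriaNN [11] through a simpler scheme (Theorem 3.1). The domain, output ring, perfect correctness, number of generator calls and security loss are the same. The keys and the required generator output are shorter. The proof relies on no outside result.
- In Appendix A, which Theorem 3.1 does not need, we prove that the compressed scheme of [11] is itself correct and secure. We also show that the uncompressed listing analysed in [11] does not have pseudorandom keys.

**Related work.** We keep the skeleton of the point function scheme of Boyle, Gilboa and Ishai [5]. It consists of a tree of seeds in the style of [8], a special path, and one word per level that makes the two parties' seeds equal when they leave this path. Our hybrid argument is the classical one for iterating a generator [1, 7].

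The closest result is the comparison scheme of Boyle et al. [3], which was concurrent with [11] and is still treated as the standard one [10]. It adds a value correction to each level of [5], and the dealer tracks and cancels the value accumulated along the special path. It supports arbitrary output groups and a secret payload, which neither [11] nor this paper considers. Table 1 compares the objects that each proof has to handle.

A comparison can also be written as a sum of point functions on prefixes. With independent point functions, as in [13], the argument is easy but the keys have order $\lambda n^2$ bits. The incremental point functions of [2] restore compact keys. The work then moves into their own proof, which has control bits and a conversion at every level.

Two earlier ideas are close to ours. Grotto [12] reads XOR shares of comparisons from the control bits of a point function tree. We go in the other direction and obtain control values from arithmetic shares of the comparison. In Half-Tree [9], the labels of two siblings sum to the label of their parent, which calls for a stronger assumption than a pseudorandom generator. Our control values satisfy this relation but our seeds do not, so a plain generator suffices. To our knowledge, the endpoint invariant of Claim 3.2 and the resulting scheme are new.

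**Table 1.** Ingredients of compact comparison schemes over $\mathbb Z_{2^n}$.

| | AriaNN [11] | Boyle et al. [3] | This paper |
|---|---|---|---|
| Pieces of generator output | 8 | 6 | 3 |
| Corrections per level | 7 | 4 | 2 |
| Signs depending on control bits | yes | yes | no |
| Separate final correction | yes | yes | no |

## 2 Background

**Notations.** We identify $\mathbb Z_{2^n}$ with the integers of $[0,2^n)$ and with $n$-bit strings. The bits of $x$ are $x[1],\dots,x[n]$, most significant first. For $\alpha\in[0,2^n)$ and any integer $x$, let $f_\alpha(x)=\mathbb 1[x\le\alpha]$. In particular, $f_\alpha(0)=1$ and $f_\alpha(2^n)=0$.

For $t\in\mathbb Z_{2^n}$ and a bit string $c$, we write $t\odot c$ for $c$ if $t$ is odd and for the zero string if $t$ is even. A subscript $j\in\{0,1\}$ on a party's variable names that party. The pair $[\![\alpha]\!]_0,[\![\alpha]\!]_1$ is uniformly random subject to having sum $\alpha$ in $\mathbb Z_{2^n}$.

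### 2.1 Function Secret Sharing

**Definition 2.1** (after [5, 11]). An *FSS scheme for comparison* is a pair of polynomial-time algorithms. The randomized algorithm $\mathsf{KeyGen}(1^\lambda,\alpha)$ returns keys $(\mathsf k_0,\mathsf k_1)$, and $\mathsf{Eval}(j,\mathsf k_j,x)$ returns an element of $\mathbb Z_{2^n}$. We require:

- **Correctness.** For all $\alpha,x\in\mathbb Z_{2^n}$, with probability 1,
$$\mathsf{Eval}(0,\mathsf k_0,x)+\mathsf{Eval}(1,\mathsf k_1,x)=f_\alpha(x)\pmod{2^n}.$$
- **Security.** For each $j$, there is an efficient simulator, not given $\alpha$, whose output is computationally indistinguishable from $\mathsf k_j$ for every choice of $\alpha$.

### 2.2 Security Model

A random string is *$(T,\epsilon)$-pseudorandom* if no non-uniform algorithm running in time $T$ tells it from a uniform string with advantage greater than $\epsilon$. An efficiently computable map $G$ is a *$(T,\epsilon)$-secure pseudorandom generator* (PRG) if $G(s)$ is $(T,\epsilon)$-pseudorandom for uniform $s$.

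Like [11], we aim for pseudorandom keys, so the simulator just outputs a uniform string. We treat every fixed $\alpha$. The case of a random $\alpha$ follows by averaging.

## 3 Function Secret Sharing Primitives

**Theorem 3.1.** *Let $n\ge1$ and let $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda+n}$ be a $(T,\epsilon)$-secure PRG. Algorithms 2 and 3 below have the following properties.*

1. *They are correct in the sense of Definition 2.1.*
2. *For all $\alpha$ and $j$, the key $\mathsf k_j$ is $(T-\mathrm{poly}(\lambda,n),\,n\epsilon)$-pseudorandom.*
3. *Each key has $(n+1)(\lambda+n)$ bits, including a share of $\alpha$. Key generation evaluates $G$ on $2n$ seeds, and evaluation on $n$ seeds.*

The result of [11, Section 3.2 and Appendix A] assumes a PRG with $2\lambda+2n+4$ output bits, which can be truncated to give ours. It has the same loss $n\epsilon$, and its keys are longer by $n^2+5n$ bits.

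### 3.1 Comparison

#### 3.1.1 Intuition

Write $f=f_\alpha$. Reading the bits of $x$ is a binary search. It starts from $[0,2^n)$, replaces the current interval $[\ell,r)$ by one of its halves at each step, and ends at $[x,x+1)$.

Each evaluator holds a state $(s,L,R)$, where $s$ is a seed and $L,R\in\mathbb Z_{2^n}$ are its shares of $f(\ell)$ and $f(r)$. Inside the algorithms, shares are recombined by subtraction. The initial shares are free, because $f(0)$ and $f(2^n)$ are public. The construction rests on the identity

$$f(\ell)-f(r)=\mathbb 1\big[\alpha\in[\ell,r)\big].\tag{1}$$

Thus $t=L-R$ is already a share of the bit that says whether the search is on the *special path* leading to $\alpha$. A public correction multiplied by $t$ takes effect on this path and cancels everywhere else. We use one correction for the seed and one for the share $M$ of $f$ at the midpoint.

Split the output of the generator as
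$$G(s)=(G_0(s),G_1(s),g(s))\in\{0,1\}^\lambda\times\{0,1\}^\lambda\times\mathbb Z_{2^n}.$$

> **Algorithm 1.** $\mathsf{Step}\big((s,L,R),(c,d),b\big)$: move to half $b$ of the interval
>
> 1. $t\leftarrow L-R$
> 2. $M\leftarrow R+g(s)+td$ and $s'\leftarrow G_b(s)\oplus(t\odot c)$
> 3. Return $(s',L,M)$ if $b=0$, and $(s',M,R)$ if $b=1$

> **Algorithm 2.** $\mathsf{KeyGen}(1^\lambda,\alpha)$
>
> 1. For $j=0,1$, sample a uniform $s_j^{\mathrm{init}}\in\{0,1\}^\lambda$ and set $u_j\leftarrow(s_j^{\mathrm{init}},1-j,0)$
> 2. For $i=1,\dots,n$, with $a=\alpha[i]$ and with $s_0,s_1$ the seeds in $u_0,u_1$:
>    - $c\leftarrow G_{1-a}(s_0)\oplus G_{1-a}(s_1)$ and $d\leftarrow a-g(s_0)+g(s_1)$
>    - $CW^{(i)}\leftarrow(c,d)$
>    - $u_j\leftarrow\mathsf{Step}(u_j,CW^{(i)},a)$ for $j=0,1$
> 3. Return $\mathsf k_j=[\![\alpha]\!]_j\,\|\,s_j^{\mathrm{init}}\,\|\,CW^{(1)}\|\cdots\|\,CW^{(n)}$ for $j=0,1$

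> **Algorithm 3.** $\mathsf{Eval}(j,\mathsf k_j,x)$
>
> 1. $u\leftarrow(s_j^{\mathrm{init}},1-j,0)$
> 2. For $i=1,\dots,n$: $u\leftarrow\mathsf{Step}(u,CW^{(i)},x[i])$
> 3. Return $(-1)^jL$, where $u=(s,L,R)$

#### 3.1.2 Correctness

**Claim 3.2.** *Whenever the search for $x$ is at the interval $[\ell,r)$, the evaluators' states satisfy*
$$L_0-L_1=f(\ell),\qquad R_0-R_1=f(r),\qquad\text{and}\qquad s_0=s_1\ \text{ if }\alpha\notin[\ell,r).$$

*Proof.* This holds at $[0,2^n)$. Assume it holds at $[\ell,r)$, and let $m$ be the midpoint. We must show that $M_0-M_1=f(m)$, and that $s'_0=s'_1$ if the chosen half does not contain $\alpha$.

- Suppose $\alpha\notin[\ell,r)$. Then $s_0=s_1$, and $t_0=t_1$ by (1). Hence $s_0'=s_1'$, and $M_0-M_1=f(r)=f(m)$.

- Suppose $\alpha\in[\ell,r)$. The bits read so far are those of $\alpha$, so the evaluators hold the states from which $\mathsf{KeyGen}$ computed $(c,d)$. Let $a$ be the next bit of $\alpha$. We have $f(r)=0$, and $t_0-t_1=1$ by (1). Therefore
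$$M_0-M_1=g(s_0)-g(s_1)+d=a=f(m).$$
The half without $\alpha$ is $b=1-a$. Exactly one of $t_0,t_1$ is odd, so for this half
$$s_0'\oplus s_1'=G_{1-a}(s_0)\oplus G_{1-a}(s_1)\oplus c=0.\qquad\square$$

The search ends with $\ell=x$, so the outputs sum to $L_0-L_1=f(x)$. This proves part 1 of Theorem 3.1.

#### 3.1.3 Security

From the point of view of one party, the correction words are produced by iterating $G$ on the other party's seed and permuting each output. Such a process always gives a pseudorandom string.

**Claim 3.3.** *Let $G:\{0,1\}^\lambda\to\{0,1\}^{p+\lambda}$ be a $(T,\epsilon)$-secure PRG. For each string $K$, let $\pi_K$ be a permutation of $\{0,1\}^{p+\lambda}$, efficiently computable given $K$. Start from a uniform pair $(K,s)$ and apply $n$ times the round*
$$(K,s)\mapsto(K\|w,\ s'),\qquad\text{where }(w,s')=\pi_K(G(s))\text{ and }s'\in\{0,1\}^\lambda.$$
*The final pair is $(T-\mathrm{poly},\,n\epsilon)$-pseudorandom, where the overhead is polynomial in $n$ and the length of this pair.*

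*Proof.* Let $\mathsf{Hyb}_i$ draw a uniform pair of the length reached after $i$ rounds and apply the remaining $n-i$ rounds. Then $\mathsf{Hyb}_0$ is the real distribution and $\mathsf{Hyb}_n$ is uniform.

Given a PRG challenge $z$, draw a uniform $K$ of the length reached after $i-1$ rounds, form $(K,\pi_K(z))$, and apply $n-i$ rounds. If $z=G(s)$ for a uniform $s$, the result is $\mathsf{Hyb}_{i-1}$. If $z$ is uniform, then so is $(K,\pi_K(z))$, and the result is $\mathsf{Hyb}_i$. Each of the $n$ steps therefore contributes at most $\epsilon$ to the advantage. $\square$

*Proof of part 2 of Theorem 3.1.* Fix $\alpha$ and $j$. At the start of a level of $\mathsf{KeyGen}$, let $K$ be the part of $\mathsf k_j$ produced so far, and let $s=s_{1-j}$. Initially $K=[\![\alpha]\!]_j\|s_j^{\mathrm{init}}$, and the pair $(K,s)$ is uniform.

Any string $K$ of the right length determines the current bit $a$. It also determines $s_j$ and $t_j$, by running $\mathsf{Step}$ along $\alpha$. In $\mathsf{KeyGen}$, the value $t_{1-j}$ has the parity of $t_j+1$, by Claim 3.2 with $x=\alpha$ and (1). So, writing $G(s)=(z_0,z_1,z_2)$, the correction word and the other party's next seed are

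$$\begin{aligned}
c&=z_{1-a}\oplus G_{1-a}(s_j),\\
d&=a+(-1)^j\big(z_2-g(s_j)\big),\\
s'&=z_a\oplus\big((t_j+1)\odot c\big).
\end{aligned}$$

For every $K$, these formulas define a permutation $\pi_K:(z_0,z_1,z_2)\mapsto(c,d,s')$, since the three lines can be solved for $z_{1-a}$, $z_2$ and $z_a$ respectively. Claim 3.3 applies with $w=(c,d)$, and the final $K$ is $\mathsf k_j$. $\square$

#### 3.1.4 Implementation and Communication Complexity

A key consists of an $n$-bit share, a $\lambda$-bit seed and $n$ words of $\lambda+n$ bits. Each level expands two seeds in $\mathsf{KeyGen}$ and one in $\mathsf{Eval}$. This gives part 3 and completes the proof of Theorem 3.1.

For $n=32$ and $\lambda=128$, a key has 5280 bits, compared with 6464 in [11].

### 3.2 Equality Test and Sign Protocol

The two companion statements of [11] follow at once.

**Equality.** The search ends at $[x,x+1)$. By Claim 3.2 and (1), returning $(-1)^j(L-R)$ gives additive shares of $\mathbb 1[x=\alpha]$ from the same keys.

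**Failure rate of the sign protocol.** Let $y\in[-2^{n-1},2^{n-1})$, let $\alpha$ be uniform, and evaluate the keys at $x=(\alpha+y)\bmod 2^n$. If $0\le\alpha+y<2^n$, then $f_\alpha(x)=\mathbb 1[y\le0]$. Otherwise $x-\alpha$ and $y$ are nonzero with opposite signs, and the answer is wrong. This happens for exactly $|y|$ values of $\alpha$, so the failure probability is $|y|/2^n$, as in [11].

## 4 Conclusion

Shares of the comparison function at the two ends of an interval already indicate whether the interval contains the threshold. Using them as control values reduces the scheme to one repeated step with two corrections. This gives the main theorem of AriaNN, with smaller keys, from a two-case induction and three invertible equations.

## A The Original AriaNN Comparison Protocol

The scheme of [11] comes in two forms. Its Algorithms 3 and 4 list uncompressed correction words. Its Section 3.2.4 then reaches the announced key size by using the same correction string on both branches, following [5]. We treat both forms. We assume $\lambda\ge n$, as [11] implicitly does when it uses a seed to mask an element of $\mathbb Z_{2^n}$.

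### A.1 The Compressed Keys

Here $G(s)$ consists of two tuples $(s^b,t^b,\sigma^b,\tau^b)$, for $b=0,1$, whose entries have $\lambda,1,n,1$ bits. Party $j$ has a state $(s,t)$, which starts with a uniform seed and the bit $t=j$.

At a level where the bit of $\alpha$ is $a$, the dealer expands both seeds on the special path. With $\Delta$ denoting the XOR of the two parties' values, it sets
$$c=\Delta s^{1-a},\qquad e^b=\Delta t^b\oplus\mathbb 1[b=a],\qquad\gamma=\Delta\sigma^{a},\qquad\eta^b=\Delta\tau^b\oplus\mathbb 1[b\ne a].$$
On reading the bit $b$, party $j$ computes
$$(s',t',\sigma,\tau)=(s^b,t^b,\sigma^b,\tau^b)\oplus\big(t\odot(c,e^b,\gamma,\eta^b)\big).$$
It moves to $(s',t')$ and adds $(-1)^j(\sigma+\tau h)$ to its output. The leaf word is $h=(-1)^{\tau_1}(a-\sigma_0+\sigma_1)$, which the dealer computes on the branch $b=1-a$.

After level $n$, party $j$ adds $(-1)^j(s+th^*)$. The word $h^*=(-1)^{t_1}(1-s_0+s_1)\bmod 2^n$ is computed at the end of the special path. The key holds $[\![\alpha]\!]_j$, the initial seed, the seven corrections of each level, and $h^*$. This makes $n(\lambda+2n+4)+\lambda+2n$ bits.

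**Claim A.1.** *This scheme is correct. If $G$ is $(T,\epsilon)$-secure, each key is $(T-\mathrm{poly}(\lambda,n),\,n\epsilon)$-pseudorandom.*

*Proof of correctness.* Suppose the parties are on the special path with $t_0\ne t_1$, as they are initially. Exactly one of them applies the correction.

- Reading $a$ gives $t'_0\ne t'_1$ and equal pairs $(\sigma,\tau)$, so the level contributes 0.
- Reading $1-a$ gives $\tau_0\ne\tau_1$, that is, $\tau_0-\tau_1=(-1)^{\tau_1}$. The level contributes $\sigma_0-\sigma_1+(-1)^{\tau_1}h=a$. The new states are equal, so all later terms cancel.

If $x\neq\alpha$, the total is therefore the bit of $\alpha$ at the first position where they differ. If $x=\alpha$, the same calculation with $h^*$ gives 1. In both cases the total is $f_\alpha(x)$.

*Proof of security.* Fix $\alpha$ and $j$. The part $K$ of the key produced so far determines $a$, the state of party $j$, and $t_{1-j}=1-t_j$. Let $\pi_K$ send the other party's generator output to
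$$(c,e^0,e^1,\gamma,\eta^0,\eta^1,h,s'_{1-j}).$$
Its input and output both have $2\lambda+2n+4$ bits. The first six entries determine every piece of the input except $\sigma^{1-a}$ and $s^a$. In particular they determine the sign in $h$. Then $h$ determines $\sigma^{1-a}$, and $s'_{1-j}$ determines $s^a$.

So $\pi_K$ is a permutation, and Claim 3.3 shows that $(K,s_{1-j})$ is pseudorandom after level $n$. Finally, $h^*$ equals $\pm s_{1-j}$ plus a constant modulo $2^n$, with the sign and the constant determined by $K$. The efficient map $(K,s_{1-j})\mapsto(K,h^*)$ thus sends the uniform distribution to the uniform distribution, and the key is pseudorandom. $\square$

### A.2 The Uncompressed Keys

**Claim A.2.** *For $n\ge2$ and any efficiently computable $G$, the keys of [11, Algorithm 3], as listed, are not pseudorandom.*

*Proof.* Besides $c,e^b,\gamma,\eta^b$, the listed word $CW^{(i)}$ contains $\Delta s^0\oplus\Delta s^1$ and $\Delta\sigma^0\oplus\Delta\sigma^1$. Together with $\alpha[i]$, it therefore determines all of $G(s_0)\oplus G(s_1)$.

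Given $\alpha[1]$ and $\alpha[2]$, party $j$ can use its own seed and $CW^{(1)}$ to recover the other party's first generator output. It can then compute both second-level seeds, and hence $CW^{(2)}$. Trying the four values of $(\alpha[1],\alpha[2])$ gives four candidates, one of which always equals $CW^{(2)}$. A uniform key passes this test with probability at most $4\cdot2^{-2(\lambda+n+2)}$. $\square$

The step of [11, Appendix A] that fails for these keys is the assertion that the other party's next seed stays uniform once $CW^{(i)}$ is fixed. The compressed keys, which are the ones with the announced size, are not affected, by Claim A.1.
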